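# The sharp strong mixing threshold for asymptotic equivalence in nonparametric regression with Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression on $[0,1]^d$ when both the predictor and the error are time series, independent of each other and with known laws. The predictor is stationary and strong mixing, with a density bounded away from zero and infinity. The error is stationary Gaussian, with a positive spectral density and covariances satisfying $\sum_k|k|^{1/2}|r(k)|<\infty$. The regression function lies in a ball of $B^s_{p,\infty}$, with $p\ge2$ and $s>d/2$. We prove that the model is asymptotically equivalent to an explicit Gaussian shift experiment, for every predictor with mixing coefficients $O(k^{-a})$, if and only if $a>d/(2s-2d/p)$. For smooth classes, the coefficients therefore need not be summable. When $a\le1$ lies above the threshold, we also determine the worst-case order of the Le Cam distance up to logarithmic factors. With independent errors the limit is white noise. With an independent predictor we also obtain equivalence under Gaussian long memory errors whose spectral density is bounded below.

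**Keywords** Nonparametric regression · α-mixing · Le Cam distance · White noise · Warped wavelets

## 1 Introduction

Much of the theory of nonparametric regression is worked out in the Gaussian white noise model. This is justified by asymptotic equivalence in the sense of Le Cam (1986), which transfers all decision problems with bounded loss from one model to another.

For independent and identically distributed (IID) Gaussian errors, equivalence was proved by Brown and Low (1996) for regular designs. Brown et al. (2002) treated IID designs on an interval, and Reiß (2008) treated multivariate regular and IID uniform designs. These results need smoothness above half the dimension, and Brown and Zhang (1998) showed that equivalence can fail at smoothness $1/2$ in dimension one. Correlated errors on a regular grid were studied by Schmidt-Hieber (2014) and Dette and Kroll (2022). Dependent designs appear in particular Markov models, such as autoregression (Grama and Neumann 2006) and ergodic diffusions (Dalalyan and Reiß 2006).

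For general mixing data, the literature is mostly about rates of convergence; see Chesneau (2014) and Deb and Mukherjee (2024). Gómez et al. (2021) considered two specifications, in which either the predictor or the Gaussian error is strong mixing and the other sequence is IID. They found the same risk bound and the same maxiset for a warped wavelet estimator in both, and left open the case in which both sequences are dependent. Their work raises two questions that concern the model rather than one estimator. How much dependence in the predictor can be ignored for every statistical purpose? And are the two kinds of dependence interchangeable?

We answer both questions for Besov balls $B^s_{p,\infty}$ with $p\ge2$ and $s>d/2$, a design density bounded above and below, and Gaussian errors with short memory and a positive spectral density. Both sequences may be dependent.

* Gaussian equivalence holds for all predictors with $\alpha(k)=O(k^{-a})$ exactly when $2a(s-d/p)>d$. For univariate Hölder classes the condition is $a>1/(2s)$, which is weaker than summability. For univariate Sobolev-type classes ($p=2$) it is $a>1/(2s-1)$, which is stronger than summability when $s<1$.
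* For $a\le1$ above the threshold, we identify the exponent of the worst-case Le Cam distance.
* The two specifications of Gómez et al. (2021) have different limits. A dependent predictor above the threshold leaves white noise unchanged, whereas dependent errors lower the noise on every detail coefficient.

We know of no earlier equivalence theorem for a general class of mixing predictors, and of no earlier necessary and sufficient mixing rate for equivalence.

The works closest in method are Brown et al. (2002) and Reiß (2008). From them we take the idea of comparing the experiments in an order that is triangular in the resolution level. Localization by a preliminary estimator follows Nussbaum (1996), and Meister (2011) also replaces a random information operator by its mean. Our main new tool is Lemma 1. It completes a square and interpolates between the two experiments, so that no empirical Gram matrix is inverted and every preliminary estimator is independent of the predictor.

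Section 2 gives the background and Section 3 specifies the model. Section 4 states the results, Section 5 applies them to warped wavelets, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Besov balls and design-adapted wavelets

Fix $2\le p\le\infty$ and $s>d/2$, and put
$$s'=s-d/p>0 .$$
Let $\Theta$ be a ball of positive radius, centered at zero, in the Besov space $B^s_{p,\infty}([0,1]^d)$.

Let $G$ be a distribution on $[0,1]^d$ whose density is bounded away from zero and infinity. Unmarked norms and inner products of functions refer to $L_2(G)$. Fix an integer $\nu>s$. Let $V_j$ be the space of functions that are polynomials of degree less than $\nu$ on each of the $N_j=2^{jd}$ dyadic cubes of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and put $Q_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$.

Every $f\in\Theta$ is within $C2^{-js}$ of $V_j$ in $L_p$ (DeVore and Popov 1988). All norms on polynomials of bounded degree are equivalent. Applying this on each cube shows that $\Pi_j$ is uniformly bounded on $L_p$, and that
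$$\|Q_jf\|_p\le CN_j^{-s/d},\qquad \|Q_jf\|_\infty\le CN_j^{-s'/d},\qquad f\in\Theta. \tag{1}$$
It also shows that the reproducing kernel $\Phi_j(x)\in V_j$, defined by $\langle\Phi_j(x),\varphi\rangle=\varphi(x)$ for $\varphi\in V_j$, satisfies $\|\Phi_j(x)\|\le CN_j^{1/2}$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.2 Strong mixing

For a stationary sequence $\{X_t\}$ and $k\ge1$, let $\alpha(k)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over $E\in\sigma(X_t,t\le0)$ and $F\in\sigma(X_t,t\ge k)$. We set $\alpha(0)=1$.

Suppose that $\xi$ and $\eta$ take values in a separable Hilbert space, and that the σ-fields they generate have mixing coefficient $\alpha$. Dehling and Philipp (1982) proved that, for $2\le q\le\infty$,
$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le15\,\alpha^{1-2/q}\,\|\xi\|_{L_q}\|\eta\|_{L_q}. \tag{2}$$
The constant does not depend on the dimension.

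### 2.3 The Le Cam distance

The deficiency of an experiment $(P_f)_{f\in\Theta}$ relative to $(P'_f)_{f\in\Theta}$ is the infimum, over Markov kernels $\mathsf K$, of $\sup_f\mathrm{TV}(\mathsf KP_f,P'_f)$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. For losses with values in $[0,1]$, the minimax risks of two experiments differ by at most $\Delta$, and so do their Bayes risks. Two sequences of experiments are asymptotically equivalent if $\Delta\to0$.

For a nonnegative operator $A$, let $\mathcal G(A)$ be the experiment of observing $A^{1/2}\theta+\xi$, where $\xi$ is standard Gaussian noise. We use three standard facts.

* By sufficiency, observing $T\theta+\xi$ is equivalent to $\mathcal G(T^*T)$.
* Independent observations from $\mathcal G(A)$ and $\mathcal G(A')$ are equivalent to $\mathcal G(A+A')$.
* Shifting $\xi$ by a vector $u$ changes its law by at most $\|u\|$ in total variation.

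## 3 Model specification

Let $\mathcal E_n$ be the experiment of observing $(X_t,Y_t)$, $t=1,\dots,n$, where
$$Y_t=f(X_t)+\epsilon_t,\qquad f\in\Theta. \tag{3}$$
The sequences $\{X_t\}$ and $\{\epsilon_t\}$ are independent, and their laws are known.

**Assumption 1** The sequence $\{X_t\}$ is strictly stationary with marginal distribution $G$.

**Assumption 2** The sequence $\{\epsilon_t\}$ is centered, stationary and Gaussian. Its covariances satisfy $\sum_k|k|^{1/2}|r(k)|<\infty$, and $S(\lambda)=\sum_kr(k)e^{ik\lambda}$ is strictly positive.

A Gaussian sequence with mixing coefficients $\alpha_\epsilon$ satisfies $|r(k)|\le2\pi r(0)\alpha_\epsilon(k)$. So the summability in Assumption 2 holds if $\alpha_\epsilon(k)=O(k^{-b})$ for some $b>3/2$.

Write $1/S(\lambda)=\sum_k\omega_ke^{ik\lambda}$. The weighted form of Wiener's lemma (see Gröchenig 2010) gives
$$\sum_k(1+|k|)^{1/2}|\omega_k|<\infty. \tag{4}$$
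Define the *information operator* $\mathcal I$ on $L_2(G)$ by
$$\langle\mathcal If,\varphi\rangle=\sum_{k\in\mathbb Z}\omega_k\,E\{\varphi(X_0)f(X_k)\}. \tag{5}$$
The quantity $\langle\mathcal If,f\rangle$ is the integral of $1/S$ against the spectral measure of the uncentered sequence $\{f(X_t)\}$, which has mass $\|f\|^2$. Hence
$$\|f\|^2/\max S\le\langle\mathcal If,f\rangle\le\|f\|^2/\min S. \tag{6}$$

We compare $\mathcal E_n$ with the Gaussian experiment $\mathcal G(n\mathcal I)$, in which one observes $\mathcal I^{1/2}f+n^{-1/2}\xi$, with $\xi$ white noise on $L_2(G)$. Put
$$\Delta_n=\Delta\big(\mathcal E_n,\mathcal G(n\mathcal I)\big).$$
The dependence of the predictor is measured by
$$e_n=\inf_{q\ge1}\Big\{\Big(\frac1n\sum_{l=0}^{q-1}\alpha(l)\Big)^{1/2}+\alpha(q)\Big\}\ \ge\ n^{-1/2}.$$
Suppose that $\alpha(k)=O(k^{-a})$. Taking $q=\lceil n^{1/(1+a)}\rceil$ when $a\le1$, and $q\to\infty$ when $a>1$, gives
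$$e_n=\begin{cases}O(n^{-a/(1+a)}),&a<1,\\ O\big((\log n/n)^{1/2}\big),&a=1,\\ O(n^{-1/2}),&a>1.\end{cases} \tag{7}$$
For $a<1$, the same choice of $q$ shows that $\alpha(k)=o(k^{-a})$ implies $e_n=o(n^{-a/(1+a)})$.

## 4 Theoretical results

### 4.1 A parametric case

Take $f=\beta\varphi$ with $\varphi$ bounded and known, and let $\Sigma_n$ be the covariance matrix of the errors. Given the predictor, the information about $\beta$ is $\varphi(X)^\top\Sigma_n^{-1}\varphi(X)$. The bounds in the Appendix show that this information, divided by $n$, is within $O(e_n)$ of $\langle\mathcal I\varphi,\varphi\rangle$ in mean. In this case any strong mixing predictor has asymptotically deterministic information.

The following heuristic suggests why a rate is needed in the nonparametric case. A predictor with $\alpha(k)=O(k^{-a})$ can, with positive probability, miss a cube of volume $\delta=n^{-a/(1+a)}$ entirely. The class $\Theta$ contains a bump of height about $\delta^{s'/d}$ on that cube. The Gaussian experiment can see this bump unless $n\delta^{1+2s'/d}\to0$, that is, unless $2as'>d$. Our results show that, on the polynomial scale, there is no other obstruction.

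### 4.2 The nonparametric case

**Theorem 1** *Consider model (3) under Assumptions 1 and 2.*

*(a) If $s'>d/2$, then*
$$\Delta_n\le C\,e_n\,n^{d/(2s'+d)},$$
*where $C$ depends on the law of the predictor only through the bounds on its density. In particular, $\Delta_n\to0$ whenever $\alpha(k)=o(k^{-d/(2s')})$.*

*(b) If $\alpha(k)=O(k^{-a})$ with $a>\max\{1,d/(2s')\}$, then for $n\ge2$*
$$\Delta_n\le C\,n^{-\kappa/(2+2\kappa)}\sqrt{\log n},\qquad \kappa=\min\Big\{\frac sd-\frac12,\ \frac{s'}d-\frac1{2a}\Big\}>0 .$$

A single predictor process shows that the exponent $d/(2s')$ cannot be lowered.

**Theorem 2** *There is a stationary reversible Markov chain, with uniform marginal distribution and $\alpha(k)=O(k^{-d/(2s')})$, such that $\liminf_n\Delta_n>0$ for every error process satisfying Assumption 2.*

If $d/(2s')<a\le1$, then $s'>d/2$, so Theorem 1(a) applies. The two theorems therefore give the following characterization.

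**Corollary 1** *Fix $a>0$ and an error process satisfying Assumption 2. Then $\Delta_n\to0$ for every predictor satisfying Assumption 1 and $\alpha(k)=O(k^{-a})$, with any marginal $G$ as in Section 2.1, if and only if*
$$a>\frac{d}{2s-2d/p}.$$

For $s'>d/2$ the boundary is finer still: $o(k^{-d/(2s')})$ is sufficient and $O(k^{-d/(2s')})$ is not. In this range the bound of Theorem 1(a) also has the correct exponent.

**Theorem 3** *Let $d/(2s')<a\le1$ and $c_0>0$, and fix an error process satisfying Assumption 2. Let $\Delta_n^*$ be the supremum of $\Delta_n$ over all stationary predictors with uniform marginal and $\alpha(k)\le c_0k^{-a}$ for all $k\ge1$. Put*
$$\gamma=\frac a{1+a}-\frac d{2s'+d}.$$
*For all large $n$,*
$$c\,n^{-\gamma}(\log n)^{-1/2}\le\Delta_n^*\le C\,n^{-\gamma},$$
*with an additional factor $(\log n)^{1/2}$ on the right when $a=1$.*

When the predictor is IID, neither stationarity nor short memory of the errors is needed.

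**Theorem 4** *Let $X_t$ be IID with law $G$. Let the errors be centered Gaussian with covariance matrices $\Sigma_n$ satisfying $\Sigma_n\ge cI$ and $\operatorname{tr}\Sigma_n\le Cn$. Write $\bar f=\int f\,dG$. Then $\mathcal E_n$ is within Le Cam distance $Cn^{-(2s-d)/(4s+2d)}$ of the experiment consisting of the two independent observations*
$$\bar f+(\mathbf 1^\top\Sigma_n^{-1}\mathbf 1)^{-1/2}\xi_0,\qquad (f-\bar f)+(\operatorname{tr}\Sigma_n^{-1})^{-1/2}\xi .$$
*Here $\xi_0$ is standard normal and $\xi$ is white noise on the centered functions in $L_2(G)$.*

Theorem 4 covers fractional Gaussian noise with any Hurst index in $(1/2,1)$. Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) found that long memory affects the rate for $\bar f$ but not the rate for $f-\bar f$. Theorem 4 establishes this separation for the whole experiment.

## 5 Application to warped wavelets

Let $d=1$, and let the predictor have any continuous and strictly increasing distribution function $G$. Suppose that $f\circ G^{-1}\in\Theta$. Since $G(X_t)$ is uniform and has the same mixing coefficients as $X_t$, our results apply.

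Following Kerkyacharian and Picard (2004), let $\beta_{j,k}$ be the coefficients of $f\circ G^{-1}$ in an orthonormal periodized wavelet basis. The scaling function is the constant $1$.

**Corollary 2** *In each of the following cases, $\mathcal E_n$ is asymptotically equivalent to observing all the $\beta_{j,k}$ with independent centered Gaussian errors.*

1. *The errors are IID $N(0,\sigma^2)$, and the predictor is stationary with $\alpha(k)=O(k^{-a})$ for some $a>1/(2s')$. Then every coefficient has noise variance $\sigma^2/n$.*
2. *The predictor is IID and the errors satisfy Assumption 2. Then every detail coefficient has noise variance $1/(n\omega_0)$, and the scaling coefficient has noise variance $S(0)/n$.*

Indeed, (5) gives $\mathcal I=\sigma^{-2}I$ in the first case. In the second, $\mathcal I$ acts as $\omega_0$ on centered functions and as $\sum_k\omega_k=1/S(0)$ on constants.

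The number $1/\omega_0$ is the harmonic mean of $S$, whereas $\sigma^2=r(0)$ is its arithmetic mean. Thus $1/\omega_0<\sigma^2$ unless the errors are IID. The two specifications of Gómez et al. (2021) are therefore not equivalent, even with equal error variances. For a smooth centered $\varphi\neq0$, the best test of $f=0$ against $f=\varphi/\sqrt n$ has strictly larger limiting power in the second.

When both sequences are dependent, $\mathcal I$ need not be diagonal in the wavelet basis. For example, let $\epsilon_t=\rho\epsilon_{t-1}+u_t$ with $|\rho|<1$ and standard normal innovations. Then
$$\langle\mathcal If,f\rangle=E\{f(X_1)-\rho f(X_0)\}^2 .$$
Above the threshold, the predictor enters the limit only through the law of one consecutive pair.

## 6 Conclusion

For the Besov balls, design densities and Gaussian errors considered here, regression with a polynomially mixing predictor is guaranteed to be asymptotically Gaussian exactly when $2a(s-d/p)>d$. Under that condition, every decision problem with bounded loss can be studied in $\mathcal G(n\mathcal I)$.

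Equivalence gives the existence of matching procedures. It does not describe the risk of a prescribed estimator. We have also not determined the exact order of the distance for $a>1$, nor whether $\alpha(k)=o(k^{-d/(2s')})$ suffices when $s'\le d/2$. Unknown error spectra and non-Gaussian errors are outside our results.

## Appendix: Proofs

### A.1 Comparison of Gaussian experiments

When an operator $A$ depends on $X=(X_1,\dots,X_n)$, the experiment $\mathcal G(A)$ includes the observation of $X$. The law of $X$ does not involve the parameter.

**Lemma 1** *Let $\theta$ range over a bounded subset of a finite-dimensional Euclidean space. Let $B$ be deterministic and positive definite. Let $A\ge0$, $K\ge0$ and $M$ be operators depending on $X$, with $E\|A\|<\infty$ and*
$$A+K-B=M+M^*.$$
*For $m\in\{n/2,n/4,\dots\}$, let $\hat\theta_m$ be an estimator in $\mathcal G(mB)$ that is independent of $X$, and put $v_m=\theta-\hat\theta_m$. Then*
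$$\Delta\big(\mathcal G(nA),\mathcal G(nB)\big)\le\sum_mT_m,\qquad T_m=\sqrt m\,\sup_\theta E\big(\|K^{1/2}v_m\|+2\|B^{-1/2}Mv_m\|\big).$$

*Proof* Put $L=B^{-1/2}M$. The hypothesis gives
$$A+K+L^*L=(B^{1/2}+L)^*(B^{1/2}+L). \tag{8}$$
Fix $X$ and a known vector $g$, and let $v=\theta-g$. We pass from $\mathcal G(mA)$ to $\mathcal G(mB)$ in three steps.

1. Append independent simulated observations $\sqrt mK^{1/2}g+\xi'$ and $\sqrt mLg+\xi''$. They differ in total variation by at most $\sqrt m(\|K^{1/2}v\|+\|Lv\|)$ from the same observations with $\theta$ in place of $g$.
2. With $\theta$ in place of $g$, the three observations are equivalent, by (8), to $\sqrt m(B^{1/2}+L)\theta+\xi$.
3. Subtract $\sqrt mLg$. The result is within $\sqrt m\|Lv\|$ of $\sqrt mB^{1/2}\theta+\xi$.

For the opposite direction, add $\sqrt mLg$, reverse the second step, and discard the two extra observations. In both directions the error is at most $\sqrt m(\|K^{1/2}v\|+2\|Lv\|)$.

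Now let $\mathcal F_m=\mathcal G((n-m)A+mB)$, with $X$ observed. Both $\mathcal F_{2m}$ and $\mathcal F_m$ split into three parts that are independent given $X$. The first two parts are $\mathcal G((n-2m)A)$ and $\mathcal G(mB)$ in both experiments. The third is $\mathcal G(mB)$ in $\mathcal F_{2m}$ and $\mathcal G(mA)$ in $\mathcal F_m$.

Compute $g=\hat\theta_m$ from the second part, keep the first two parts, and transform the third as above. This gives $\Delta(\mathcal F_{2m},\mathcal F_m)\le T_m$.

The experiment $\mathcal F_n$ is equivalent to $\mathcal G(nB)$, since $X$ is then independent of the other data and can be simulated. Finally, $\mathcal F_m$ and $\mathcal G(nA)$ share the part $\mathcal G((n-m)A)$. Replacing their remaining parts by pure noise gives
$$\Delta(\mathcal F_m,\mathcal G(nA))\le\sqrt m\,\sup_\theta E\big(\|A^{1/2}\theta\|+\|B^{1/2}\theta\|\big),$$
which tends to zero as $m\to0$. The triangle inequality completes the proof. ∎

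### A.2 Averages in a Hilbert space

For a bounded function $\eta(x,y)$ with values in a separable Hilbert space, and $k\in\mathbb Z$, put
$$U_k(\eta)=\frac1n\sum_{t:\ 1\le t,\,t+k\le n}\eta(X_t,X_{t+k})-E\eta(X_0,X_k).$$
Let $b_q$ be the $L_q$ norm of $\|\eta(X_0,X_k)\|$. The next lemma applies a standard argument for real mixing sequences (see Rio 2017), with (2) as the covariance inequality.

**Lemma 2** *With an absolute constant $C$,*
$$E\|U_k(\eta)\|\le C(1+|k|)^{1/2}\,e_n\,b_\infty, \tag{9}$$
$$E\|U_k(\eta)\|\le C\Big(\frac{1+|k|}n\sum_{l\ge0}\min\{\alpha(l)b_\infty^2,\ \alpha(l)^{1-2/p}b_p^2\}\Big)^{1/2}. \tag{10}$$

*Proof* The sum has $n-\min(|k|,n)$ terms, so $\|EU_k(\eta)\|\le(|k|/n)^{1/2}b_2$. This is within both bounds.

Let $\xi_t=\eta(X_t,X_{t+k})-E\eta(X_0,X_k)$. This sequence has mixing coefficients at most $\alpha'(l)=\alpha((l-|k|)_+)$. Expanding the second moment of $\sum_t\xi_t$ and applying (2) with exponents $\infty$ and $p$ gives (10).

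For (9), fix $q\ge1$ and put $q'=q+|k|$. Let $\zeta_t=E(\xi_t\mid\xi_u,\ u\le t-q')$, and let $z_t=\zeta_t/\|\zeta_t\|$, with $0/0=0$. By (2),
$$E\|\zeta_t\|=E\langle z_t,\xi_t\rangle\le Cb_\infty\alpha(q).$$
The variables $\xi_t-\zeta_t$ and $\xi_{t+l}-\zeta_{t+l}$ are orthogonal for $l\ge q'$. For $0\le l<q'$, their expected inner product is bounded in absolute value by
$$|E\langle\xi_t-\zeta_t,\xi_{t+l}\rangle|+4b_\infty E\|\zeta_{t+l}\|\le Cb_\infty^2\alpha'(l).$$
Hence, for a sum over at most $n$ consecutive indices,
$$E\Big\|\sum_t\xi_t\Big\|\le Cb_\infty\Big\{\Big(n\sum_{l<q'}\alpha'(l)\Big)^{1/2}+n\alpha(q)\Big\}.$$
Since $\sum_{l<q'}\alpha'(l)\le(1+|k|)\sum_{l<q}\alpha(l)$, dividing by $n$ and minimizing over $q$ proves (9). ∎

### A.3 Proof of Theorem 1

**Step 1: reduction to finite dimension.** Replacing $f$ by $\theta=\Pi_Jf$ changes either experiment by at most $C\sqrt n\,\|f-\Pi_Jf\|$ in total variation. This follows from $\Sigma_n\ge(\min S)I$ and (6). The bounds below do not depend on $J$, so at the end we let $J\to\infty$ with $n$ fixed.

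On $V_J$, the two experiments are $\mathcal G(nA)$ and $\mathcal G(nB)$, where $B=\Pi_J\mathcal I\Pi_J\ge cI$ and
$$\langle Aw,\varphi\rangle=n^{-1}\varphi(X)^\top\Sigma_n^{-1}w(X).$$

**Step 2: the boundary term.** Let $\Omega=(\omega_{t-u})_{t,u\in\mathbb Z}$ be the inverse of the covariance operator of the errors on $\ell_2(\mathbb Z)$. Let $\mathsf i=\{1,\dots,n\}$ and let $\mathsf o$ be its complement. Block inversion gives
$$\Omega_{\mathsf{ii}}=\Sigma_n^{-1}+\Omega_{\mathsf{io}}\Omega_{\mathsf{oo}}^{-1}\Omega_{\mathsf{oi}}.$$
Define $K\ge0$ from the last term in the same way that $A$ is defined from $\Sigma_n^{-1}$. Since $\Omega_{\mathsf{oo}}\ge cI$,
$$n\langle Kw,w\rangle\le C\sum_{u\in\mathsf o}\Big(\sum_{t\in\mathsf i}\omega_{u-t}w(X_t)\Big)^2 .$$
By Minkowski's inequality and (4),
$$\sum_{u\in\mathsf o}\Big(\sum_{t\in\mathsf i}|\omega_{u-t}|\Big)^2\le2\sum_{l\ge1}\Big(\sum_{k\ge l}|\omega_k|\Big)^2\le2\Big(\sum_{k\ge1}k^{1/2}|\omega_k|\Big)^2<\infty .$$
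Therefore, for each fixed $w$,
$$nE\langle Kw,w\rangle\le C\|w\|^2,\qquad n\langle Kw,w\rangle\le C\|w\|_\infty^2. \tag{11}$$

**Step 3: triangular splitting.** Put $H=A+K-B$ and
$$M=\sum_{j=0}^J\big(\Pi_{j-1}+\tfrac12Q_j\big)HQ_j .$$
Then $M+M^*=H$, and
$$\|B^{-1/2}Mv\|\le C\sum_{j=0}^J\|\Pi_jHQ_jv\|. \tag{12}$$
By (5) and the definition of $\Phi_j$,
$$\Pi_jHw=\sum_k\omega_kU_k\big(\Phi_j(x)w(y)\big),\qquad \Pi_jH\Pi_j=\sum_k\omega_kU_k\big(\Phi_j(x)\otimes\Phi_j(y)\big). \tag{13}$$
Apply (9) in the space of Hilbert–Schmidt operators, where $b_\infty\le CN_j$. Together with (4), this gives
$$E\|\Pi_jH\Pi_j\|_{\rm HS}\le Ce_nN_j. \tag{14}$$

In case (a), put $\kappa=s'/d-1/2$ and $\ell_j=1$. In case (b), keep $\kappa$ as in the theorem and put $\ell_j=(1+j)^{1/2}$. We claim that
$$E\|\Pi_jHQ_jf\|\le Ce_n\ell_jN_j^{-\kappa},\qquad f\in\Theta. \tag{15}$$
For $\eta=\Phi_j(x)Q_jf(y)$, (1) gives $b_\infty\le CN_j^{1/2-s'/d}$ and $b_p\le CN_j^{1/2-s/d}$. In case (a), the claim follows from (9), (4) and (13).

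In case (b), use (10) and split its series at $l_0=N_j^{1/a}$. Since $a>1$, the terms with $l>l_0$ contribute at most
$$CN_j^{1-2s'/d}\,l_0^{1-a}=CN_j^{1/a-2s'/d}.$$
The other terms contribute at most
$$CN_j^{1-2s/d}\sum_{l\le l_0}(1+l)^{-a(1-2/p)}\le C(1+j)\max\{N_j^{1-2s/d},\ N_j^{1/a-2s'/d}\}.$$
Both quantities are at most $C(1+j)N_j^{-2\kappa}$. Since $n^{-1/2}\le e_n$, this proves (15).

**Step 4: preliminary estimators.** For $m\ge1$, let $i$ be the largest integer with $N_i\le m^{1/(2+2\kappa)}$. We may assume $J\ge i$. In $\mathcal G(mB)$ one can form $\theta+m^{-1/2}B^{-1/2}\xi$. Let $\hat\theta_m$ be its projection onto $V_i$.

For $j\le i$, we have $Q_jv_m=-m^{-1/2}Q_jB^{-1/2}\xi$, which is independent of $X$. Conditioning on $X$ and using (14) gives
$$E\|\Pi_jHQ_jv_m\|\le Cm^{-1/2}E\|\Pi_jH\Pi_j\|_{\rm HS}\le Ce_nN_jm^{-1/2}.$$
For $i<j\le J$, we have $Q_jv_m=Q_jf$, and (15) applies.

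By (11), $E\|K^{1/2}Q_jv_m\|$ is at most $Cn^{-1/2}(N_j/m)^{1/2}$ for $j\le i$, and at most $Cn^{-1/2}N_j^{-s/d}$ for $j>i$. These terms are dominated by the preceding ones. Thus (12) gives
$$T_m\le Ce_n\Big(\sum_{j\le i}N_j+\sqrt m\sum_{j>i}\ell_jN_j^{-\kappa}\Big)\le Ce_n\ell_i\,m^{1/(2+2\kappa)}.$$
For $m<1$, take $\hat\theta_m=0$, which gives $T_m\le Ce_n\sqrt m$.

Summing over $m$ in Lemma 1 yields $\Delta_n\le Ce_nn^{1/(2+2\kappa)}$ in case (a), and the same bound multiplied by $\sqrt{\log n}$ in case (b).

In case (a), $1/(2+2\kappa)=d/(2s'+d)$. This equals $a_0/(1+a_0)$ for $a_0=d/(2s')<1$, so the last assertion of (a) follows from the remark after (7). In case (b), $e_n\le Cn^{-1/2}$, which gives the stated bound. ∎

### A.4 Proof of Theorem 2

Fix a smooth function $0\le\psi\le1$ on $\mathbb R^d$, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. For $0<D\le1$, let $w_D(x)=\psi(x/D^{1/d})$ on $[0,1]^d$. Scaling shows that
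$$\|w_D\|^2\asymp D,\qquad \beta w_D\in\Theta\quad\text{whenever }|\beta|\le c_1D^{s'/d}, \tag{16}$$
for some $c_1>0$.

**The chain.** We use a Metropolis version of the chain of Doukhan et al. (1994). Put $a=d/(2s')$ and $u(x)=(\max_ix_i)^d$. If $x$ is uniform on the cube, then $u(x)$ is uniform on $[0,1]$. Hence $q(x)=(1+1/a)u(x)^{1/a}$ is a probability density.

From $x$, propose $y$ with density $q$ and accept it with probability $\min\{1,q(x)/q(y)\}$. The density of an accepted move is $\min\{q(x),q(y)\}$. It is symmetric, so the chain is reversible for the uniform law. It is also at least $u(x)^{1/a}q(y)$, so the chain moves with probability at least $u(x)^{1/a}$.

Run two copies with the same proposals and the same uniform acceptance variables. Consider the copy with the smaller value of $q$. When it accepts, the other accepts too, and they meet. When it rejects, the proposal has a larger value of $q$, so it remains the smaller copy.

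The total variation distance between the $k$-step laws from $x$ and $x'$ is therefore at most $\exp\{-k\min(u(x),u(x'))^{1/a}\}$. Averaging over $x$ and $x'$ gives
$$\alpha(k)\le2\int_0^1e^{-ku^{1/a}}du\le2\Gamma(1+a)k^{-a}.$$

**Two hypotheses.** Let $\delta=n^{-a/(1+a)}$. A proposal falls in $\{u\le\delta\}$ with probability $\delta^{1+1/a}=1/n$. So, with probability at least $(1-\delta)(1-1/n)^{n-1}\ge c_2>0$, the sample avoids this cube.

Take $f_0=0$ and $f_1=c_1\delta^{s'/d}w_\delta$. When the sample avoids the cube, their likelihood ratio in $\mathcal E_n$ equals one. In $\mathcal G(n\mathcal I)$, the log-likelihood ratio is normal with variance
$$n\langle\mathcal If_1,f_1\rangle\ge c\,n\delta^{1+2s'/d}=c,$$
by (6) and (16).

For a binary experiment with likelihood ratio $\Lambda=dP_0/dP_1$, define
$$R(z)=\inf_{0\le\phi\le1}\{E_0\phi+zE_1(1-\phi)\}=E_1\min(\Lambda,z).$$
Its values in two experiments differ by at most $(1+z)\Delta$. For $0<h<1/2$,
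$$2R(1)-R(1-h)-R(1+h)=E_1(h-|\Lambda-1|)_+ .$$
The right side is at least $c_2h$ in $\mathcal E_n$. In $\mathcal G(n\mathcal I)$ it is at most $Ch^2$, because $\log\Lambda$ has a bounded density. Thus $8\Delta_n\ge c_2h-Ch^2$, and a small fixed $h$ completes the proof. ∎

### A.5 Proof of Theorem 3

The upper bound follows from Theorem 1(a) and (7). For the lower bound, we construct a predictor under which the information in one direction fluctuates, and then a decision problem that rewards this fluctuation.

**The predictor.** Put $k=n^{1/(1+a)}$ and $\delta=(c_0/2)k^{-a}$. Then $n\delta\asymp k\ge\sqrt n$.

Let $\{I_t\}$ be the stationary chain on $\{0,1\}$ which at each step, with probability $1/k$, is redrawn from the Bernoulli($\delta$) law, and otherwise stays where it is. Given this chain, let the $X_t$ be independent. They are uniform on $[0,\delta^{1/d}]^d$ when $I_t=1$, and uniform on its complement when $I_t=0$.

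The marginal law is uniform, and
$$\alpha(l)\le2\delta e^{-l/k}\le c_0l^{-a},\qquad l\ge1.$$
The event $F=\{I_1=\dots=I_n=0\}$ has probability $(1-\delta)(1-\delta/k)^{n-1}\ge c$.

**The information.** Let $D=(C_1\log n/n)^{d/(2s'+d)}$, with $C_1$ chosen below, and put $w=w_D$. Since $\gamma>0$, we have $\delta/D\to0$. Hence, for large $n$, $w(X_t)=1$ whenever $I_t=1$. Define
$$Z=w(X)^\top\Sigma_n^{-1}w(X)-n\langle\mathcal Iw,w\rangle,\qquad W=\sum_{t,u=1}^n\omega_{t-u}w(X_t)w(X_u).$$
By the calculation leading to (11), and by (4),
$$|Z-(W-EW)|\le C+\|w\|^2\sum_l\min(|l|,n)|\omega_l|\le C+C\sqrt n\,D=o(k). \tag{17}$$
By (2), the variance of $\sum_tw(X_t)w(X_{t+l})$ is at most $Cn(1+|l|+\delta k)\le C(1+|l|)k^2$. With (4) and (17), this gives $EZ^2\le Ck^2$.

Given $F$, the observations are IID on the complement of the small cube. Let $\mu_1$ and $\mu_2$ be the means of $w$ and $w^2$ on that complement. Both tend to zero. Then
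$$EW-E(W\mid F)=\sum_l(n-|l|)_+\,\omega_l\,d_l,$$
where $d_0=\delta(1-\mu_2)$ and, for $l\ne0$, with $p_l=P(I_0=I_l=1)$,
$$d_l=p_l(1-\mu_1^2)+2(\delta-p_l)(\mu_1-\mu_1^2).$$
We have $|d_l|\le3\delta$, and $d_l/\delta\to1$ for each fixed $l$. By dominated convergence,
$$EW-E(W\mid F)=n\delta\{1/S(0)+o(1)\}\ge ck .$$
Consequently,
$$E(W-EW)_+=E(EW-W)_+\ge P(F)\{EW-E(W\mid F)\}\ge ck .$$
By (17), $EZ_+\ge ck$ for large $n$.

**The decision problem.** Consider $f=\beta w$ with the prior $\beta\sim N(0,\tau^2)$, where $\tau^2=1/(nD)$. By (16), if $C_1$ is large enough, this prior puts mass at most $1/n$ outside $\Theta$.

Reward an estimate $\hat\beta$ by $\exp\{-(\hat\beta-\beta)^2/(2\tau^2)\}$. If the information about $\beta$ is $y/\tau^2$, the posterior variance is $\tau^2/(1+y)$. The best posterior expected reward is then
$$g(y)=\Big(\frac{1+y}{2+y}\Big)^{1/2}.$$
Let $y_0=\tau^2n\langle\mathcal Iw,w\rangle$, which lies between two positive constants. Allow the statistician also to abstain and receive $g(y_0)$.

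The Bayes reward in $\mathcal G(n\mathcal I)$ is $g(y_0)$. In $\mathcal E_n$ it is $E\max\{g(y_0),g(y_0+\tau^2Z)\}$. For $z\ge0$,
$$g(y_0+z)-g(y_0)\ge c\min(z,1)\ge c(z-z^2).$$
The difference between the two Bayes rewards is therefore at least
$$c\,(\tau^2EZ_+-\tau^4EZ^2)\ge c'\tau^2k,$$
because $\tau^2k\asymp\delta/D\to0$.

Conditioning the prior on $\Theta$ changes each Bayes reward by at most $1/n$. Hence
$$\Delta_n\ge c'\frac{k}{nD}-\frac2n\ge c\,n^{-\gamma}(\log n)^{-d/(2s'+d)}$$
for large $n$. Since $d/(2s'+d)<1/2$, the result follows. ∎

### A.6 Proof of Theorem 4

Reduce to $V_J$ as in Step 1 of Section A.3, and write $\Omega=\Sigma_n^{-1}$. Then $\|\Omega\|\le C$, $\|\Omega\|_{\rm HS}^2\le Cn$, and $\operatorname{tr}\Omega\ge n^2/\operatorname{tr}\Sigma_n\ge cn$.

Take $K=0$ and $B=EA$. By independence of the $X_t$, the operator $B$ acts as $n^{-1}\operatorname{tr}\Omega$ on centered functions and as $n^{-1}\mathbf 1^\top\Omega\mathbf 1$ on constants. Thus $\mathcal G(nB)$ is the experiment in the theorem, restricted to $V_J$.

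In this proof, let $\Pi_{-1}$ be the projection onto the constants, and put $Q_0=\Pi_0-\Pi_{-1}$. The operator $H=A-B$ satisfies $\Pi_{-1}H\Pi_{-1}=0$. Therefore $M$, defined as in Step 3, still satisfies $M+M^*=H$. Since $B$ commutes with all the projections,
$$\|B^{-1/2}Mv\|\le\sum_{j=0}^J\|B^{-1/2}\Pi_jHQ_jv\| .$$

Let $w\in V_J$ be fixed and centered. The constant component of $Hw$ is $n^{-1}\sum_u(\Omega\mathbf 1)_uw(X_u)$. After multiplication by $B^{-1/2}$, its second moment is
$$\frac{\|\Omega\mathbf 1\|^2\|w\|^2}{n\,\mathbf 1^\top\Omega\mathbf 1}\le\frac{C\|w\|^2}n .$$

The centered component of $\Pi_jHw$ is obtained by subtracting the expectation from
$$n^{-1}\sum_{t,u}\Omega_{tu}\{\Phi_j(X_t)-1\}\,w(X_u).$$
Both $\Phi_j(X_t)-1$ and $w(X_u)$ have mean zero. The diagonal terms are independent, and off-diagonal terms belonging to different unordered pairs are orthogonal. The second moment of this component is thus at most $Cn^{-2}\|\Omega\|_{\rm HS}^2N_j\|w\|^2$. Since $B\ge cI$ on centered functions,
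$$E\|B^{-1/2}\Pi_jHw\|\le C(N_j/n)^{1/2}\|w\| .$$

Use the estimators of Step 4 with $\kappa=s/d-1/2$. We have $E\|Q_jv_m\|\le C(N_j/m)^{1/2}$ for $0\le j\le i$, and $\|Q_jv_m\|\le CN_j^{-s/d}$ for $j>i$. It follows that $T_m\le Cn^{-1/2}m^{d/(2s+d)}$ for $m\ge1$, and $T_m\le Cn^{-1/2}\sqrt m$ for $m<1$. Lemma 1 gives the bound
$$Cn^{-1/2+d/(2s+d)}=Cn^{-(2s-d)/(4s+2d)}.\qquad ∎$$
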